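\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\dt}{\Delta t}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of the error bound for\\ the multilinear HJB-POD method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilinear HJB-POD method of Kirsten and Saluzzi computes feedback
controls for semidiscretized PDEs by dynamic programming on a reduced tree.
Their convergence theorem bounds the error in the value function by the time
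step plus two sums of squared projection errors. We give a short,
self-contained proof under the same assumptions: bounded Lipschitz data,
semiconcave costs and a second-difference bound on the dynamics. Jensen's
inequality on one time step replaces the viscosity solution argument, and no
error estimate for the reduced trajectories is needed. We also make the
statement precise. If the projection errors are taken on the worst branch of
the tree, the constant is independent of the time step, but in general depends
on the initial datum. If they are summed over an unpruned tree with at least
two controls, the constant is uniform over its nodes and its root.
\end{abstract}

\section{Introduction}

Optimal feedback laws can be recovered from the value function of a control
problem, which solves a Hamilton-Jacobi-Bellman (HJB) equation. When the
dynamics comes from a PDE, the state space is too large to be covered by a
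grid. The Tree Structure Algorithm \cite{AFS} works instead on the states
reached by the time-discrete dynamics. Alla and Saluzzi \cite{AS} combined it
with Proper Orthogonal Decomposition (POD) and the Discrete Empirical
Interpolation Method (DEIM) \cite{CS10}. Kirsten and Saluzzi \cite{KS}
developed a tensor version, and their main theorem is the estimate
\begin{equation}\label{main}
|v(x,s)-\widehat V(V_Y^\top x,s)|\le C(T)\,(\dt+\E_y+\E_f).
\end{equation}
Here $v$ is the value function, $\widehat V$ is its reduced time-discrete
approximation, $V_Y$ is the reduced basis, and $\E_y$, $\E_f$ are sums of
squared projection errors of the states and of the nonlinear term.

The existing proof is spread over three papers. In \cite{KS} the distance
between full and reduced trajectories is estimated by means of logarithmic
norms, following \cite{CS12}. The argument of \cite[Theorem 5.1]{AS} transfers
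this estimate to the discrete value functions. The time discretization error is
then taken from Saluzzi, Alla and Falcone \cite[Section 3]{SAF}. This last part
is the longest. It requires second-difference estimates in space and time for
the discrete trajectories and the discrete value function, followed by a
doubling of variables with three cases, in the manner of Capuzzo-Dolcetta and
Ishii \cite{CDI}.

Recent works on related schemes avoid viscosity techniques under other
hypotheses. De Frutos and Novo \cite{FN}, following \cite{BGZ}, average the
velocity and the running cost over each step. They assume that the set of these
pairs is convex, so that a single control realizes the average. This excludes
the nontrivial finite control sets used on a tree. The bound of Alla and Mayer
\cite{AM} contains the oscillation of the control over a step, and the infinite
horizon POD bounds of \cite{FGN} assume convexity or Lipschitz optimal
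controls. For nonconvex differential inclusions, Sandberg \cite{San} obtains
first order convergence by studying convex hulls of iterated Euler steps.

In this paper we derive \eqref{main} from a standard regularity lemma and two
comparisons, each over one time step.
\begin{itemize}
\item Up to $O(\dt^2)$, an exact step with a measurable control is an average
of Euler steps. The discrete value function is semiconcave in space, so
Jensen's inequality compares its value at the average with the average of its
values. No control has to realize the average.
\item The reduced value function is Lipschitz. It is therefore enough to
compare the projection of one full step with one reduced step from the
projected point.
\end{itemize}
The use of discrete semiconcavity to reach first order is due to \cite{CDI},
and the splitting into a time error and a reduction error is that of \cite{AS}.
Summing Bellman residuals along a trajectory is the classical verification
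argument; see \cite{Kry,JPR} for related arguments with mollified value
functions in stochastic control. Our contribution is to combine these ideas
with the averaging step into a proof that uses nothing beyond Jensen's
inequality and the existence of trajectories.

The statement in \cite{KS}, for which we follow the preprint of May 2023, does
not say which controls define $\E_y$ and $\E_f$, or on what $C(T)$ may depend.
Theorem \ref{thm} proves \eqref{main} for both natural choices: the worst
branch of the tree, and the whole snapshot tree as in \cite{AS}. Remark
\ref{sharp} shows that an arbitrary branch is not enough, and that for the
worst branch the constant cannot be uniform in $x$.

Sections \ref{sec:ocp} and \ref{sec:rom} describe the problem and its
reduction. Section \ref{sec:err} contains the proof. Appendix \ref{app} covers
running costs that fail to be Lipschitz in time at the ends of the horizon.

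\section{The optimal control problem}\label{sec:ocp}

Let $U\subset\R^m$ be nonempty and compact, possibly finite. Given
$(x,s)\in\R^N\times[0,T]$ and a measurable control $u:[s,T]\to U$, the state
solves
\[
\dot y(\tau)=f(y(\tau),u(\tau),\tau),\quad y(s)=x,
\qquad\text{where } f(y,u,\tau)=Ay+F(y,u,\tau)
\]
and $A\in\R^{N\times N}$. The cost and the value function are
\[
J_{x,s}(u)=\int_s^T L(y(\tau),u(\tau),\tau)\,d\tau+g(y(T)),
\qquad v(x,s)=\inf_u J_{x,s}(u).
\]
This $v$ is the solution of the HJB equation considered in \cite{KS}. Only its
definition will be used.

Throughout the paper we make the assumptions of \cite[Theorem 5.1]{AS}, which
are adopted in \cite{KS}. The continuous functions $f$, $L$, $g$ are bounded,
\begin{equation}\label{H1}
|f|\le M_f,\qquad |L|\le M_L,\qquad |g|\le M_g,
\end{equation}
and Lipschitz in the state,
\begin{equation}\label{H2}
\operatorname{Lip} f(\cdot,u,\tau)\le L_f,\qquad
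\operatorname{Lip} L(\cdot,u,\tau)\le L_L,\qquad
\operatorname{Lip} g\le L_g .
\end{equation}
Moreover, for $y,z\in\R^N$, $u\in U$ and $\tau\pm\sigma\in[0,T]$,
\begin{equation}\label{H3}
\begin{aligned}
|f(y+z,u,\tau+\sigma)-2f(y,u,\tau)+f(y-z,u,\tau-\sigma)|&\le C_f(|z|^2+\sigma^2),\\
L(y+z,u,\tau+\sigma)-2L(y,u,\tau)+L(y-z,u,\tau-\sigma)&\le C_L(|z|^2+\sigma^2),\\
g(y+z)-2g(y)+g(y-z)&\le C_g|z|^2 .
\end{aligned}
\end{equation}
A function is called \emph{$\kappa$-semiconcave} if it satisfies the last
inequality with $\kappa$ in place of $C_g$.

\subsection{The discrete problem on a tree structure}

Let $\dt=T/N_t$. Set $t_0=s$, let $t_1<\dots<t_n$ be the multiples of $\dt$ in
$(s,T]$, and put $h_j=t_{j+1}-t_j$. Only the first step can be shorter than
$\dt$. One step of the discrete dynamics is
\[
S_j(y,u)=y+h_jR_jf(y,u,t_j).
\]
The choice $R_j=I$ gives the explicit Euler scheme. The choice
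$R_j=(I-h_jA)^{-1}$, when the inverse exists, gives the semi-implicit scheme
$S_j=y+h_j(AS_j+F(y,u,t_j))$. We allow both. The discrete value functions are
$V^n=g$ and
\begin{equation}\label{DP}
V^j(y)=\min_{u\in U}Q_j(y,u),\qquad
Q_j(y,u)=h_jL(y,u,t_j)+V^{j+1}(S_j(y,u)).
\end{equation}
Each sequence $(u^0,\dots,u^{n-1})\in U^n$ defines a \emph{branch} $y^0=x$,
$y^{j+1}=S_j(y^j,u^j)$. Together the branches form the tree rooted at $(x,s)$.
As in the estimates of \cite{AS,KS}, the tree is not pruned, and the continuous
and discrete problems have the same control set.

\section{The reduced order model}\label{sec:rom}

The method of \cite{KS} builds Kronecker product bases
$V_Y=V_d\otimes\dots\otimes V_1$ for the state and
$V_F=\Phi_d\otimes\dots\otimes\Phi_1$ for the nonlinear term. A selection
matrix $P$ defines the DEIM projector $\PP=V_F(P^\top V_F)^{-1}P^\top$. We only
use that $V_Y$ and $V_F$ have orthonormal columns and that $\PP V_F=V_F$. The
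reduced dynamics and its discretization are
\[
\hat f(\hat y,u,\tau)=V_Y^\top AV_Y\hat y+V_Y^\top\PP F(V_Y\hat y,u,\tau),
\qquad
\widehat S_j(\hat y,u)=\hat y+h_j\widehat R_j\hat f(\hat y,u,t_j),
\]
where $\widehat R_j$ is $I$ or $(I-h_jV_Y^\top AV_Y)^{-1}$. This choice may
differ from that of $R_j$, which covers the combination in \cite{KS} of an
explicit reduced recursion with semi-implicit snapshots. The reduced value
functions are $\widehat V^n(\hat y)=g(V_Y\hat y)$ and
\begin{equation}\label{RDP}
\widehat V^j(\hat y)=\min_{u\in U}\widehat Q_j(\hat y,u),\qquad
\widehat Q_j(\hat y,u)=h_jL(V_Y\hat y,u,t_j)
+\widehat V^{j+1}(\widehat S_j(\hat y,u)),
\end{equation}
and $\widehat V(\cdot,s)=\widehat V^0$. With $\Pi=V_YV_Y^\top$, the projection
errors are
\[
\rho(y)=|y-\Pi y|,\qquad w_j(y,u)=|(I-V_FV_F^\top)F(y,u,t_j)|.
\]
Taking maxima over the branches from $(x,s)$, we set
\begin{equation}\label{errors}
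\E_y=\max\sum_{j=0}^{n}\rho(y^j)^2,\qquad
\E_f=\max\sum_{j=0}^{n-1}w_j(y^j,u^j)^2,\qquad
\delta=\max\rho(y^n)\le\E_y^{1/2}.
\end{equation}

\section{The error bound for the reduced value function}\label{sec:err}

From now on, $C$ and the constants in $O(\cdot)$ depend only on $T$, $\|A\|$,
$\|\PP\|$ and the constants in \eqref{H1}--\eqref{H3}. Both $|v|$ and
$|\widehat V|$ are at most $TM_L+M_g$, so $|v-\widehat V|\le C\dt$ if
$\dt\|A\|>1/2$. Theorem \ref{thm} is trivial in that case, and we assume
$\dt\|A\|\le1/2$ in the three auxiliary results. The Neumann series then gives
\begin{equation}\label{R}
\|R_j\|,\ \|\widehat R_j\|\le2,\qquad
\|R_j-I\|,\ \|\widehat R_j-I\|\le2\|A\|h_j .
\end{equation}
We start with the regularity of the discrete value functions. It is classical
(cf.\ \cite{CDI}), and we need it only in the space variable.

\begin{lemma}\label{reg}
There are $\ell,\kappa\le C$ such that all $V^j$ and $\widehat V^j$ are
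$\ell$-Lipschitz and all $V^j$ are $\kappa$-semiconcave.
\end{lemma}

\begin{proof}
Both properties are preserved by a minimum over $u$. The maps $S_j(\cdot,u)$
and $\widehat S_j(\cdot,u)$ are $(1+Ch_j)$-Lipschitz. Hence $V^j$ and
$\widehat V^j$ are $\ell_j$-Lipschitz, where $\ell_n=L_g$ and
$\ell_j=(1+Ch_j)\ell_{j+1}+h_jL_L$. Thus
$\ell_j\le\ell:=e^{CT}(L_g+TL_L)$.

Suppose that $W=V^{j+1}$ is $\kappa_{j+1}$-semiconcave. Let $a=S_j(y,u)$ and
$a_\pm=S_j(y\pm z,u)$, and let $b$ be the midpoint of $a_+$ and $a_-$. Then
$|a_+-b|\le(1+Ch_j)|z|$, and $|b-a|\le h_jC_f|z|^2$ by \eqref{H3} and
\eqref{R}. Adding and subtracting $2W(b)$ gives
\[
W(a_+)-2W(a)+W(a_-)\le\kappa_{j+1}|a_+-b|^2+2\ell|b-a|.
\]
So $V^j$ is $\kappa_j$-semiconcave with
$\kappa_j=(1+Ch_j)^2\kappa_{j+1}+h_j(C_L+2\ell C_f)$. Since $\kappa_n=C_g$, we
can take $\kappa=e^{2CT}(C_g+T(C_L+2\ell C_f))$.
\end{proof}

The next proposition is the main step. For the explicit scheme it is the
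estimate of \cite{SAF}.

\begin{proposition}\label{time}
We have $|v(x,s)-V^0(x)|\le C\dt$. The bound on $|g|$ is not needed for this
estimate.
\end{proposition}

\begin{proof}
We give the argument for $f$ and $L$ that are $C$-Lipschitz in time. Appendix
\ref{app} shows that this is automatic for $f$, and that a shift of one index
makes it unnecessary for $L$.

Fix a measurable control $u$ with trajectory $y$. Put $x_j=y(t_j)$ and
\[
d_j=\int_{t_j}^{t_{j+1}}L(y(\tau),u(\tau),\tau)\,d\tau
+V^{j+1}(x_{j+1})-V^j(x_j),
\qquad\text{so that}\quad \sum_{j=0}^{n-1}d_j=J_{x,s}(u)-V^0(x).
\]
Let $\av{\cdot}$ denote the mean over $\tau\in[t_j,t_{j+1}]$, and let
$z(\tau)=S_j(x_j,u(\tau))$. On this interval $|y(\tau)-x_j|\le M_fh_j$. The
Lipschitz bounds and \eqref{R} therefore give
\[
x_{j+1}=\av z+O(h_j^2),\qquad
\int_{t_j}^{t_{j+1}}L(y(\tau),u(\tau),\tau)\,d\tau
=h_j\av{L(x_j,u,t_j)}+O(h_j^2).
\]
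Since $V^{j+1}$ is $\ell$-Lipschitz, it follows that
\begin{equation}\label{key}
d_j=\big[\av{Q_j(x_j,u)}-V^j(x_j)\big]
+\big[V^{j+1}(\av z)-\av{V^{j+1}(z)}\big]+O(h_j^2).
\end{equation}

The first bracket is nonnegative by \eqref{DP}. The function
$V^{j+1}-\frac\kappa2|\cdot|^2$ is continuous and midpoint concave, hence
concave. By Jensen's inequality the second bracket is at least
\[
-\tfrac\kappa2\av{|z-\av z|^2}\ge-\tfrac\kappa2\av{|z-x_j|^2}
\ge-2\kappa M_f^2h_j^2 .
\]
As $\sum h_j^2\le T\dt$, every control satisfies $J_{x,s}(u)\ge V^0(x)-C\dt$.

Conversely, build $u$ step by step, equal on $[t_j,t_{j+1})$ to a constant that
minimizes $Q_j(x_j,\cdot)$. Both brackets in \eqref{key} then vanish, and
$J_{x,s}(u)\le V^0(x)+C\dt$.
\end{proof}

We turn to the error caused by the reduction.

\begin{proposition}\label{red}
There is a branch from $(x,s)$ such that
\[
|V^0(x)-\widehat V^0(V_Y^\top x)|\le L_g\,\rho(y^n)
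+C\sum_{j=0}^{n-1}h_j\big(h_j+\rho(y^j)+w_j(y^j,u^j)\big).
\]
\end{proposition}

\begin{proof}
Let $y\in\R^N$ and $\hat y=V_Y^\top y$. Omitting the arguments $u$ and $t_j$,
we have
\begin{align*}
e:=V_Y^\top f(y)-\hat f(\hat y)
&=V_Y^\top\big[A(y-\Pi y)+\PP(F(y)-F(\Pi y))+(I-\PP)F(y)\big],\\
V_Y^\top S_j(y)-\widehat S_j(\hat y)
&=h_j\widehat R_je+h_j(V_Y^\top R_j-\widehat R_jV_Y^\top)f(y).
\end{align*}
The map $F$ is $(L_f+\|A\|)$-Lipschitz, and $I-\PP=(I-\PP)(I-V_FV_F^\top)$ as
in \cite{CS10}. Hence $|e|\le C(\rho(y)+w_j(y,u))$, and by \eqref{R}
\begin{equation}\label{defect}
|V_Y^\top S_j(y,u)-\widehat S_j(\hat y,u)|
\le Ch_j\big(h_j+\rho(y)+w_j(y,u)\big).
\end{equation}
Put $D_j(y)=|V^j(y)-\widehat V^j(V_Y^\top y)|$, and let $u$ attain the smaller
of the two minima \eqref{DP} and \eqref{RDP}. Since $\widehat V^{j+1}$ is
$\ell$-Lipschitz,
\begin{align*}
D_j(y)&\le|Q_j(y,u)-\widehat Q_j(\hat y,u)|\\
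&\le D_{j+1}(S_j(y,u))+h_jL_L\,\rho(y)
+\ell\,|V_Y^\top S_j(y,u)-\widehat S_j(\hat y,u)|.
\end{align*}
Insert \eqref{defect}, iterate from $y^0=x$, and use $D_n(y)\le L_g\,\rho(y)$.
\end{proof}

We can now prove the error bound. Part (a) is a uniform estimate, and parts (b)
and (c) are the two forms of \eqref{main} that follow from it.

\begin{theorem}\label{thm}
Assume \eqref{H1}--\eqref{H3}, and let $\dt=T/N_t$ be any time step for which
the chosen schemes are defined.
\begin{enumerate}
\item[(a)] For all $(x,s)\in\R^N\times[0,T]$, with the notation \eqref{errors},
\[
|v(x,s)-\widehat V(V_Y^\top x,s)|\le C(\dt+\E_y+\E_f)+L_g\,\delta .
\]
\item[(b)] For all $(x,s)\in\R^N\times[0,T]$,
\[
|v(x,s)-\widehat V(V_Y^\top x,s)|\le C(T)(\dt+\E_y+\E_f),
\]
where $C(T)$ depends on the problem, on the bases and on $(x,s)$, but not on
$\dt$.
\item[(c)] Let $U$ be finite with at least two elements. Let $\T$ be a tree
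rooted at time $0$, with its nodes indexed by control sequences. Let $\E_y^\T$
be the sum of $\rho^2$ over its nodes and $\E_f^\T$ the sum of $w_j^2$ over its
edges. Then every node $x$ of $\T$, with its time $s$, satisfies
\[
|v(x,s)-\widehat V(V_Y^\top x,s)|\le C(\dt+\E_y^\T+\E_f^\T).
\]
\end{enumerate}
In (a) and (c) the constant depends only on $T$, $\|A\|$, $\|\PP\|$ and the
constants in \eqref{H1}--\eqref{H3}.
\end{theorem}

\begin{proof}
(a) Add Propositions \ref{time} and \ref{red}, and use
$2h_ja\le h_j^2+a^2$ with $a=\rho(y^j)$ and $a=w_j(y^j,u^j)$.

(b) It remains to bound $\delta$. Let $r$ be the supremum of $\rho(y(T))$ over
the exact trajectories from $(x,s)$. It does not depend on $\dt$. The function
$-\rho$ is concave and $1$-Lipschitz, so Proposition \ref{time} applies with
running cost $0$ and final cost $-\rho$. It gives $|r-\delta|\le C\dt$. If
$r=0$ we are done. If $r>0$, then
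\[
\delta=\frac{\delta^2}{r}+\frac\delta r\,(r-\delta)\le\frac{\E_y}{r}+C\dt,
\]
because the second term is negative unless $\delta\le r$.

(c) The branches from $(x,s)$ lie in $\T$. Hence $\E_y\le\E_y^\T$,
$\E_f\le\E_f^\T$, and $\delta=\rho(\zeta)$ for some leaf $\zeta$ of $\T$.
Change exactly one of the $N_t$ controls leading to $\zeta$. This moves the
next state by at most $4M_f\dt$, and so moves the leaf by at most
$4e^{CT}M_f\dt$. Doing this at each position gives $N_t$ leaves with distinct
indices, one of which satisfies $\rho^2\le\E_y^\T/N_t$. Therefore
\[
\delta\le C\dt+(\E_y^\T/N_t)^{1/2}\le C\dt+\dt/T+\E_y^\T. \qedhere
\]
\end{proof}

\begin{remark}
Using $\rho(y^j)\le\E_y^{1/2}$ and $w_j\le\E_f^{1/2}$ in Proposition \ref{red}
gives instead the bound $C(\dt+\E_y^{1/2}+\E_f^{1/2})$, uniformly in $(x,s)$.
This is the form of the estimate in \cite{AS}.
\end{remark}

\begin{remark}\label{sharp}
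Two stronger readings of \eqref{main} are false. Take $N=2$, $T=1$, $s=0$,
$A=0$, $L=0$, $g(y)=\sin y_2$, $V_Y=(1,0)^\top$ and $V_F=\PP=I$. Then
$\widehat V=0$ and $\E_f=0$.

First, the maximum in \eqref{errors} cannot be replaced by an arbitrary branch.
For $f=(0,u)$, $U=\{-1,0\}$ and $x=0$, the branch with zero controls has no
projection error, while $v(x,0)=-\sin1$.

Second, the constant in (b) cannot be uniform in $x$. Let $f=(1,\varphi(y_1))$,
where $\varphi$ is bounded, has a bounded Lipschitz derivative, and equals
$\max(y_1-1,0)^2$ for $y_1\le2$. For an integer $k\ge1$ take $x=(k^{-2},0)$ and
$\dt=k^{-7}$. Then $v(x,0)=\sin(k^{-6}/3)$. The numbers $\rho(y^j)=y_2^j$ are
left Riemann sums of a nondecreasing function, so they are at most $k^{-6}/3$.
They vanish for $t_j\le1-k^{-2}$, so at most $k^5$ of them are nonzero. Thus
$\dt+\E_y+\E_f\le2k^{-7}$, which forces $C(T)\to\infty$ as $k\to\infty$.
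\end{remark}

\section{Conclusions}

The error bound for the multilinear HJB-POD method follows from the one-step
relations \eqref{key} and \eqref{defect}. The argument treats explicit and
semi-implicit steps together, and requires neither convexity of the control set
nor regularity of the controls. As in the earlier proof, the constants grow
exponentially with the Lipschitz constant of the dynamics, so they are not
uniform under refinement of the spatial grid of the PDE.

\appendix
\section{Proposition \ref{time} without Lipschitz continuity in time}\label{app}

Both $v(x,s)$ and $V^0(x)$ lie within $T(M_L+2L_gM_f)$ of $g(x)$, so we may
assume $\dt\le T/4$. Let $\phi$ be $L(y,u,\cdot)$, or $\xi\cdot f(y,u,\cdot)$
with $|\xi|=1$. By \eqref{H1} and \eqref{H3}, $\phi(\tau)-C\tau^2$ is concave
and uniformly bounded on $[0,T]$. Its slopes on $[0,3T/4]$ are at least that of
the chord over $[3T/4,T]$, and its slopes on $[T/4,T]$ are at most that of the
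chord over $[0,T/4]$. Hence
\begin{equation}\label{oneside}
\phi(\sigma)\le\phi(\tau)+C|\sigma-\tau|
\qquad\text{if }\ \sigma\le\tau\le3T/4\ \text{ or }\ T/4\le\tau\le\sigma .
\end{equation}
Using both $\xi$ and $-\xi$ shows that $f$ is $C$-Lipschitz in time.

For $L$ only the one-sided bound is available, so we compare each interval with
the discrete step at whichever endpoint gives the right sign. For
$1\le j\le n-2$ and $k\in\{j,j+1\}$ we have $h_j=h_k=\dt$. Define
\[
d_{j,k}=\int_{t_j}^{t_{j+1}}L(y(\tau),u(\tau),\tau)\,d\tau
+V^{k+1}(x_{j+1})-V^k(x_j).
\]
With $z(\tau)=S_k(x_j,u(\tau))$ and means over $[t_j,t_{j+1}]$, the computation
of \eqref{key} gives
\[
d_{j,k}=\big[\av{Q_k(x_j,u)}-V^k(x_j)\big]
+\big[V^{k+1}(\av z)-\av{V^{k+1}(z)}\big]+\dt\,\varepsilon_{j,k}+O(\dt^2),
\]
where $\varepsilon_{j,k}=\av{L(x_j,u(\tau),\tau)-L(x_j,u(\tau),t_k)}$.

For the lower bound, take $k=j$ if $t_j\le T/2$ and $k=j+1$ otherwise. Then
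$\varepsilon_{j,k}\ge-C\dt$ by \eqref{oneside}, so $d_{j,k}\ge-C\dt^2$ for
every control. For the upper bound, make the opposite choice of $k$, which
gives $\varepsilon_{j,k}\le C\dt$. Let $u$ be a constant minimizer of
$Q_k(x_j,\cdot)$ on $[t_j,t_{j+1})$, and arbitrary on the first and last
intervals. Then $d_{j,k}\le C\dt^2$.

In both cases the sum over $j$ telescopes, except at its two ends and at the
one place, if any, where $k-j$ changes. By \eqref{DP} and Lemma \ref{reg},
$|V^{k+1}-V^k|\le(M_L+2\ell M_f)\dt$ everywhere. The two omitted intervals
change the state and the cost by $O(\dt)$. Therefore
\[
\sum_{j=1}^{n-2}d_{j,k}=J_{x,s}(u)-V^0(x)+O(\dt),
\]
also when the sum is empty, and both bounds follow. \qed

\end{document}
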